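\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Fix}{Fix}

\title{Linear Convergence of Constrained Block Iterative Methods without Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Mirzapour, Cegielski and Elfving on the projected block iterative method (P-BIM): the iterates converge whenever the blocks have a common constrained least squares solution, and they converge linearly if the constraint sets are polyhedral. The proof uses only the inequality characterizing a metric projection and the Bolzano--Weierstrass theorem. It needs neither Hoffman's error bound nor any theory of regular operators. If convergence were not linear, the iterates would approach their limit along a segment of solutions, and hence would recede from the other end of that segment. The same argument covers the Hilbert space version of the method for split feasibility problems.
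\end{abstract}

\noindent\textbf{Key words.} Block iterative method, projected Landweber iteration, split feasibility problem, Fej\'er monotonicity, linear convergence

\smallskip
\noindent\textbf{AMS subject classifications.} 65F10, 47J25, 90C25

\section{Introduction}

Discrete models of computerized tomography lead to large linear systems
\begin{equation}\label{system}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m .
\end{equation}
Prior knowledge of the image $x$, such as bounds on its pixels, adds convex constraints. We consider an iteration which treats one block of equations at a time and projects onto a constraint set after each step.

\subsection{Some background}
Block iterations \cite{AC89} lie between the method of Kaczmarz \cite{Kac37}, which uses one equation per step, and simultaneous methods \cite{Gil72}, which use them all. The projected simultaneous method is a case of Byrne's $CQ$-method \cite{Byr02}. Its non-stationary block version was studied by Mirzapour, Cegielski and Elfving \cite{MCE21}. Our subject is their main convergence theorem. We do not discuss their estimates of the noise error.

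\subsection{Block-iterative Algorithms}
For $t\in I:=\{1,\dots,p\}$ let $A_t\ne0$ and $b^t$ be corresponding row-blocks of \eqref{system}. Let $M_t$ be a symmetric positive definite weight matrix, and let $C_t\subseteq\mathbb R^n$ be nonempty, closed and convex, with metric projection $P_{C_t}$. Put
\[
B_t=\frac{M_t^{1/2}A_t}{\|M_t^{1/2}A_t\|},\qquad
c^t=\frac{M_t^{1/2}b^t}{\|M_t^{1/2}A_t\|},
\]
so that $\|B_t\|=1$. A control $\{i_k\}_{k=0}^\infty\subseteq I$ is \emph{almost cyclic} if, for some $s$, any $s$ consecutive terms include all of $I$. The cyclic control $i_k=(k\bmod p)+1$ has $s=p$.

\begin{algo}[P-BIM]\label{alg}
Choose $x^0\in\mathbb R^n$. For $k\ge0$ put $t=i_k$ and
\[
x^{k+1}=P_{C_t}\bigl(x^k-\lambda_kB_t^{T}(B_tx^k-c^t)\bigr).
\]
\end{algo}

Let $\hat U_t(x)=P_{C_t}(x-\lambda B_t^T(B_tx-c^t))$. For every $\lambda>0$ its fixed points are the minimizers of $\|b^t-A_tx\|_{M_t}$ over $C_t$; see \eqref{fix} below. Put
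\[
F=\bigcap_{t=1}^p\Fix\hat U_t .
\]
A set is \emph{polyhedral} if it is a finite intersection of closed half-spaces. Convergence to $x^*$ is \emph{linear} if $\|x^k-x^*\|\le Kq^k$ for some $K$ and some $q\in(0,1)$. The following result is stated, for the cyclic control, in \cite[Theorem 1.3]{MCE21}.

\begin{theorem}\label{main}
Suppose that $F\ne\emptyset$, that the control is almost cyclic, and that $\lambda_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$. Then the iterates of Algorithm~\ref{alg} converge to a point $x^*\in F$. If all the sets $C_t$ are polyhedral, the convergence is linear.
\end{theorem}

\subsection{Earlier proofs}
In \cite{MCE21} each step is written as a product of two relaxed cutters. The authors then use the theory of Cegielski, Reich and Zalas \cite{CRZ18}: regularity of operator sequences is preserved by relaxations and products, and it implies convergence. For the rate they also apply, twice, the linear regularity of polyhedral families \cite[Corollary 5.26]{BB96}, which is a form of Hoffman's error bound \cite{Hof52}. Their argument is carried out under the assumption that \eqref{system} has an exact solution in $\bigcap_tC_t$ \cite[(2.6)]{MCE21}. This is stronger than $F\ne\emptyset$, as the equation $x=2$ with the constraint $x\in[0,1]$ shows.

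Error bounds are also the source of the linear rates for averaged operators in \cite{BNP15,TPVZ25}. A different route was found by Lins \cite[Theorem 4.2]{Lin22}. He shows, by rescaling at the limit and compactness, that a convergent orbit of a nonexpansive piecewise affine map in finite dimensions converges linearly. That theorem concerns the powers of a single map, so it does not cover arbitrary parameters $\lambda_k$.

Like Lins, we rescale at the limit, but we rescale the iterates only and need no description of the maps. One inequality for a cycle of steps gives both convergence and the rate, whether or not the blocks are consistent. The calculus of regular operators, the error bound and the piecewise affine structure of projections all drop out.

Several ingredients are known. Lemmas~\ref{l-step} and~\ref{l-cycle} are estimates of the usual Fej\'er type, cf.\ \cite{BB96}. Describing least squares solutions through their common image is also standard, cf.\ \cite{LT92}. The computation that ends our proof is the one by which Bauschke, Krishan Lal and Wang \cite[Theorem 3.1]{BKW21}, extending a result of Rockafellar \cite{Roc21}, show that a Fej\'er monotone sequence approaches its limit along normal directions. Our contribution is to use this computation in place of the error bound.

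\subsection{Organization}
Section~\ref{s-main} contains the complete proof of Theorem~\ref{main}. It relies on none of the results cited above. In Section~\ref{s-hilbert} we recover the Hilbert space theorems of \cite{MCE21} as well.

\section{P-BIM and its iteration error}\label{s-main}

Recall that, for a nonempty closed convex set $C$,
\begin{equation}\label{proj}
y=P_Cu\iff y\in C\ \text{ and }\ \langle u-y,w-y\rangle\le0\ \text{ for all }w\in C .
\end{equation}
In particular,
\begin{equation}\label{fix}
z\in\Fix\hat U_t\iff z\in C_t\ \text{ and }\ \langle B_tz-c^t,B_tw-B_tz\rangle\ge0\ \text{ for all }w\in C_t .
\end{equation}
With $d(x,C)$ the distance from $x$ to $C$, define the residuals
\[
f_t(x,z)=\max\{d(x,C_t),\ \|B_t(x-z)\|\},\qquad f(x,z)=\max_{t\in I}f_t(x,z).
\]
They are $1$-Lipschitz in $x$. The inequality in \eqref{fix} depends on $z$ only through $B_tz$. Hence
\begin{equation}\label{zero}
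z\in F\ \text{ and }\ f(x,z)=0\quad\Longrightarrow\quad x\in F .
\end{equation}

\subsection{One step and one cycle}
Given $z\in F$, put
\[
\rho_k=\max\{\|x^{k+1}-x^k\|,\ f_{i_k}(x^k,z)\}.
\]

\begin{lemma}\label{l-step}
With $\gamma=\varepsilon/2$ we have, for all $z\in F$ and $k\ge0$,
\begin{equation}\label{step}
\gamma\rho_k^2\le\|x^k-z\|^2-\|x^{k+1}-z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $x=x^k$, $y=x^{k+1}$ and drop the other indices. Put $\alpha=\|x-y\|$ and $\beta=\|B(x-z)\|$. Since $y\in C$, we have $\rho_k=\max\{\alpha,\beta\}$. Apply in turn \eqref{proj} with $w=z$, \eqref{fix} with $w=y$, and $\|B\|=1$:
\[
\langle x-y,y-z\rangle\ge\lambda\langle Bx-c,B(y-z)\rangle
\ge\lambda\langle B(x-z),B(y-z)\rangle\ge\lambda(\beta^2-\alpha\beta).
\]
Therefore
\[
\|x-z\|^2-\|y-z\|^2=\alpha^2+2\langle x-y,y-z\rangle
\ge\frac{2-\lambda}{2}\,\alpha^2+\frac{\lambda}{2}\,(2\beta-\alpha)^2 .
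\]
Both coefficients are at least $\gamma$, and $2\beta-\alpha\ge\beta$ when $\beta\ge\alpha$. This gives \eqref{step}.
\end{proof}

\begin{lemma}\label{l-cycle}
Inequality \eqref{step} implies that, for all $z\in F$ and $k\ge0$,
\begin{equation}\label{cycle}
\frac{\gamma}{s}\,f(x^k,z)^2\le\|x^k-z\|^2-\|x^{k+s}-z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $t\in I$, choose $j$ with $k\le j<k+s$ and $i_j=t$. Then
\[
f_t(x^k,z)\le\|x^k-x^j\|+f_t(x^j,z)\le\rho_k+\dots+\rho_j .
\]
So $f(x^k,z)^2\le s(\rho_k^2+\dots+\rho_{k+s-1}^2)$, and it remains to sum \eqref{step}.
\end{proof}

\subsection{Convergence and rate}\label{s-proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{step}, the distance from $x^k$ to any point of $F$ is nonincreasing. Fix $z\in F$. The sequence is bounded, so it has a cluster point $x^*$. The right-hand side of \eqref{cycle} tends to zero, so $f(x^*,z)=0$, and $x^*\in F$ by \eqref{zero}. Thus $r_k:=\|x^k-x^*\|$ is nonincreasing and has a subsequence tending to zero. Hence $x^k\to x^*$.

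Now let the sets $C_t$ be polyhedral. It suffices to find $q\in(0,1)$ with $r_{k+s}\le q^sr_k$ for all large $k$, since then $r_k/q^k$ is bounded. Suppose there is no such $q$. Then, along a subsequence to which all limits in this paragraph refer,
\[
r_k>0,\qquad \frac{r_{k+s}}{r_k}\to1,\qquad v^k:=\frac{x^k-x^*}{r_k}\to v,\qquad\|v\|=1 .
\]
By \eqref{cycle} with $z=x^*$ we get $f(x^k,x^*)/r_k\to0$. In particular $B_tv=0$ for all $t$. Let $\langle a,x\rangle\le\eta$, with $\|a\|=1$, be one of the inequalities defining some $C_t$. If it is strict at $x^*$, it holds near $x^*$. If it is an equality at $x^*$, then
\[
\langle a,v^k\rangle=\frac{\langle a,x^k\rangle-\eta}{r_k}\le\frac{d(x^k,C_t)}{r_k}\to0,
\]
so $\langle a,v\rangle\le0$. As there are finitely many inequalities, the point $z^*=x^*+\tau v$ satisfies them all for some $\tau>0$. Thus $f(z^*,x^*)=0$, and $z^*\in F$ by \eqref{zero}.

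Consequently $\|x^k-z^*\|$ is nonincreasing, and so is never smaller than its limit $\|x^*-z^*\|=\tau$. But
\[
\|x^k-z^*\|^2=\|r_kv^k-\tau v\|^2=\tau^2+r_k\bigl(r_k-2\tau\langle v^k,v\rangle\bigr),
\]
and along the subsequence the bracket tends to $-2\tau<0$. This is a contradiction.
\end{proof}

The next two remarks go beyond the statement of Theorem~\ref{main}.

\begin{remark}
The proof contains no hidden error bound. It works equally when $C_t=x^*+K_t$ for arbitrary closed convex cones $K_t$, because $d(v^k,K_t)=d(x^k,C_t)/r_k\to0$ gives $v\in K_t$. For such sets an estimate $d(x,F)\le\kappa f(x,x^*)$ can fail in every neighborhood of $x^*$. For example, take the cone $(x_1^2+x_2^2)^{1/2}\le x_3$, the equation $x_1=x_3$ and $x^*=0$. At $x=(h,h^2,h)$ with $h>0$ we have $d(x,F)=h^2$ and $f(x,0)\le h^3/2$.
\end{remark}

\begin{remark}
For polyhedral sets, $q$ can be chosen to depend only on the data, $\varepsilon$ and $s$. To see this, center the argument at the nearest point of the closed convex set $F$; this variant in effect reproves Hoffman's bound. Suppose that no $q<1$ satisfies $d(x^{k+s},F)\le q^sd(x^k,F)$ for all runs and all $k$. Then \eqref{cycle} yields points $y^l\notin F$ and $z^l=P_Fy^l$ with $f(y^l,z^l)/\|y^l-z^l\|\to0$. Pass to a subsequence on which the same inequalities are active at every $z^l$ and $(y^l-z^l)/\|y^l-z^l\|\to v$. As above, $z^l+\tau_lv\in F$ for some $\tau_l>0$. By \eqref{proj}, $\langle y^l-z^l,v\rangle\le0$, which gives the contradiction $\|v\|^2\le0$. Finally, $\|x^k-x^*\|\le2d(x^k,F)$, because $\|x^*-P_Fx^k\|\le\|x^k-P_Fx^k\|$.
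\end{remark}

\section{Hilbert space analysis}\label{s-hilbert}

In \cite{MCE21}, P-BIM is embedded in a method for a block version of the split feasibility problem of \cite{CE94}. We now treat that method.

Let $\mathcal H$ and $\mathcal H_t$, $t\in I$, be real Hilbert spaces. Let $A_t:\mathcal H\to\mathcal H_t$ be nonzero bounded linear operators, and put $B_t=A_t/\|A_t\|$. Given closed convex sets $C_t\subseteq\mathcal H$ and $Q_t\subseteq\mathcal H_t$, one seeks a point of
\[
\Omega=\{x\in\mathcal H:\ x\in C_t\text{ and }A_tx\in Q_t\text{ for all }t\in I\}.
\]
An operator $T$ with a fixed point is a \emph{cutter} if $\langle Tx-x,z-x\rangle\ge\|Tx-x\|^2$ for all $x$ and all $z\in\Fix T$. It is \emph{weakly regular} if $y^l\rightharpoonup y$ and $Ty^l-y^l\to0$ imply $Ty=y$. Let $U_t$ and $S_t$ be cutters with $\Fix U_t=C_t$ and $\Fix S_t=Q_t$. With $x^0\in\mathcal H$ and $t=i_k$, the iteration \cite[(2.11)]{MCE21} reads
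\begin{equation}\label{general}
\begin{aligned}
y^k&=x^k+\lambda_kB_t^*u^k, &\qquad u^k&=\bigl(S_t(A_tx^k)-A_tx^k\bigr)/\|A_t\|,\\
x^{k+1}&=y^k+\mu_kw^k, & w^k&=U_ty^k-y^k .
\end{aligned}
\end{equation}
The two parts of the next result are Theorems 2.1 and 2.3 of \cite{MCE21}. The proof of the first follows the classical pattern of Opial \cite{Opi67}.

\begin{theorem}\label{t-hilbert}
Let $\Omega\ne\emptyset$, let the control be almost cyclic, and let $\lambda_k,\mu_k\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If all $U_t$ and $S_t$ are weakly regular, the iterates \eqref{general} converge weakly to a point of $\Omega$.
\item[(ii)] If, for all $t$, the set $C_t$ is polyhedral, $\dim\mathcal H_t<\infty$, $Q_t=\{b^t\}$, $U_t=P_{C_t}$ and $S_t=P_{Q_t}$, they converge linearly to a point of $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
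Let $z\in\Omega$ and $t=i_k$. The cutter property gives $\langle B_t^*u^k,z-x^k\rangle\ge\|u^k\|^2$ and $\langle w^k,z-y^k\rangle\ge\|w^k\|^2$. Expanding the squares in both half-steps, we obtain
\begin{equation}\label{descent}
\begin{aligned}
\|x^k-z\|^2-\|x^{k+1}-z\|^2&\ge\lambda_k(2-\lambda_k)\|u^k\|^2+\mu_k(2-\mu_k)\|w^k\|^2\\
&\ge\varepsilon\bigl(\|u^k\|^2+\|w^k\|^2\bigr).
\end{aligned}
\end{equation}

(i) By \eqref{descent}, the iterates are bounded and $u^k,w^k\to0$. Hence $y^k-x^k\to0$ and $x^{k+1}-x^k\to0$. Let $x^{k_l}\rightharpoonup x$ and $t\in I$. Choose $j_l$ with $k_l\le j_l<k_l+s$ and $i_{j_l}=t$. Then $y^{j_l}\rightharpoonup x$ and $A_tx^{j_l}\rightharpoonup A_tx$, so weak regularity gives $x\in C_t$ and $A_tx\in Q_t$. Thus every weak cluster point lies in $\Omega$. If $x$ and $x'$ are two of them, then $\|x^k-x\|^2-\|x^k-x'\|^2$ converges, and therefore so does $\langle x^k,x-x'\rangle$. It follows that $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, that is, $x=x'$.

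(ii) Here $u^k=B_t(z-x^k)$, and both $\|x^{k+1}-x^k\|$ and $d(x^k,C_t)$ are at most $2(\|u^k\|+\|w^k\|)$. So $\rho_k^2\le8(\|u^k\|^2+\|w^k\|^2)$. By \eqref{descent}, inequalities \eqref{step} and \eqref{cycle} hold with $F=\Omega$ and $\gamma=\varepsilon/8$. Implication \eqref{zero} is clear for $F=\Omega$.

Let $V$ be the finite dimensional space spanned by $x^0$, the ranges of the $A_t^*$, and the normals of the half-spaces defining the $C_t$. Since $C_t+V^\perp=C_t$, \eqref{proj} shows that $P_{C_t}y-y\in V$ for all $y$. Hence all iterates lie in $V$. The proof in Subsection~\ref{s-proof} uses only \eqref{zero}--\eqref{cycle} and the Bolzano--Weierstrass theorem in the span of the iterates, so it applies unchanged.
\end{proof}

\begin{remark}
For Algorithm~\ref{alg} itself, $F\ne\emptyset$ suffices in Hilbert space too, since Lemmas~\ref{l-step} and~\ref{l-cycle} do not depend on the dimension. The function $f(\cdot,z)$ is convex and continuous, hence weakly lower semicontinuous. By \eqref{cycle} and \eqref{zero} all weak cluster points lie in $F$, and weak convergence follows as in (i). If the $C_t$ are polyhedral and the $\mathcal H_t$ are finite dimensional, the iterates lie in $V$ and converge linearly as in (ii).
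\end{remark}

\section{Conclusion}
Both assertions of the convergence theorem for P-BIM follow from inequality \eqref{cycle}. Applied at an arbitrary solution, it shows that the iterates converge. Applied at their limit, it shows that a failure of linear convergence would produce a solution to which their distance increases. The argument allows varying relaxation parameters, almost cyclic control and inconsistent blocks.

\end{document}
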